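\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\n}{\natural}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pen}{\operatorname{pen}}

\title{Efficient Learning with Smooth Generative Priors\\ of Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning a vector in the range of a deep generator with arbitrary weights. The generator needs smooth activations and a stable encoder, such as the layerwise inverse of a well-conditioned feedforward network. We use no projection oracle, random weights or warm start. With latent dimension $s$, $N$ neurons and relative curvature $\Lambda$, the algorithm converges linearly from $O(s+\Lambda^2\log N)$ samples, and its limit is the true vector when there is no noise. For well-conditioned generators of fixed depth on the latent ball of radius $\sqrt s$, this is $O(s\log N)$ samples. Under the noisy XOR assumption, we prove that the exponent of $\Lambda$ is optimal and that smoothness is necessary. For the leaky ReLU, or any other increasing bi-Lipschitz activation with a kink, two well-conditioned and explicitly invertible layers can force efficient algorithms to use $d^{1-\eps}$ noisy samples in ambient dimension $d$, although $s\le d^{\eps}$.
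\end{abstract}

\section{Introduction}

A generator $G:\R^s\to\R^d$ describes high-dimensional signals by a few latent parameters. Bora et al.\ \cite{bora} showed that about $s$ linear measurements, up to logarithmic and depth factors, determine a signal in its range. Finding that signal is a non-convex problem.

The known efficient algorithms either require weights that behave like Gaussian matrices \cite{hand,huang,drz,cocola} or call an oracle for projecting onto the range \cite{shah}. Latorre, Eftekhari and Cevher \cite{lec} proposed to avoid both requirements by relying on the smoothness and near-isometry of $G$. Their model class consists of feedforward networks with non-decreasing widths and increasing $C^1$ activations. Their main theorem concerns strongly convex losses and convergence to a neighborhood of the solution. Its extension to fewer than $d$ samples, where the prior is indispensable, is stated without proof.

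This leaves a basic question. \emph{How many samples does an efficient algorithm need when the prior is such a network, with no randomness in its weights?} We study it through the template
\begin{equation}\label{eq:template}
\underset{w,z}{\text{minimize}}\ \ F(w)\qquad\text{subject to}\quad w=G(z),\quad z\in\Dom,
\end{equation}
where $F:\R^d\to\R$ is a convex and possibly non-smooth empirical loss, and $\Dom$ is a convex set of radius $r$. The goal is to estimate the feasible point $w^\n=G(z^\n)$ that produced the data. The answer depends on the \emph{relative curvature} $\Lambda=\nu r/\iota$, where $\nu$ is a chain-rule bound on the curvature of $G$ and $1/\iota$ is the stability constant of an encoder. Our contributions are as follows.

\textbf{1. Algorithm:} Every secant of a smooth network with $N$ neurons is a fixed linear function of the latent displacement, plus an $\ell_1$-bounded combination of $N$ fixed vectors. Algorithm~\ref{alg} alternates between a convex program over this model and a call to the encoder.

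\textbf{2. Optimization guarantees:} Under a restricted growth condition on $F$, each iteration halves the error until the statistical accuracy is reached. The starting point is arbitrary, and the curvature need not be small (Theorem~\ref{thm:opt}).

\textbf{3. Statistical guarantees:} The growth condition holds with $O(s+\Lambda^2\log N)$ sub-Gaussian measurements (Theorem~\ref{thm:stat}). Recovery is uniform over the range and stable under noise. For Gaussian measurements it also tolerates a constant fraction of outliers. We know of no earlier polynomial-time guarantee of exact recovery, with logarithmic dependence on the width, for deep generators with worst-case weights and large curvature.

\textbf{4. Computational limits:} Under a standard hardness assumption, $\Lambda^2$ cannot be replaced by any smaller power of $\Lambda$ (Theorem~\ref{thm:hard}). We also obtain a dichotomy for well-conditioned feedforward generators with piecewise smooth activations. If the activation is $C^1$, then $O(s\log N)$ samples suffice. Otherwise no fixed power of $s\log N$ does (Corollary~\ref{cor:dich}).

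Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\section{Algorithm}

A \emph{network} with $N$ neurons computes $h_j=\sigma_j(u_j)$ for $j=1,\dots,N$, where the pre-activation $u_j$ is an affine function of $z,h_1,\dots,h_{j-1}$. Its output $G(z)$ is an affine function of $z,h_1,\dots,h_N$. This allows convolutions, skip connections and arbitrary widths.

Let $\Dom\subset\R^s$ be compact and convex, with an efficient projection $P_\Dom$. Fix any $z_0\in\Dom$ and any $r$ with $\|z-z_0\|\le r$ on $\Dom$. Let $\phi_j(z)\in\R^d$ be the derivative of the output with respect to an additive perturbation of $h_j$, and let $c_j>0$ bound $\|\phi_j(z)\|$ on $\Dom$. We linearize the network once, at $z_0$:
\[
J=DG(z_0)\in\R^{d\times s},\qquad
\Phi=\big[\phi_1(z_0)/c_1,\ \dots,\ \phi_N(z_0)/c_N\big]\in\R^{d\times N}.
\]
The columns of $\Phi$ have norm at most one.

A Gauss--Newton step would search over $G(z_t)+Jx$. Algorithm~\ref{alg} also lets each neuron deviate from its linearization, and penalizes the $\ell_1$ norm of these deviations. It then returns to the latent space through an encoder $E$. The constants $\nu,\Lambda,\mu,q$ come from the assumptions in the next section.

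\begin{algorithm}[h]
\caption{Linearize, correct and encode}\label{alg}
\textbf{Input:} convex $F$, network $G$, encoder $E$, point $z_0\in\Dom$, constants $r,\nu,\Lambda,\mu,q$, tolerance $\delta$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State find $(x,p)$ with $\|x\|\le2r$ and $\|p\|_1\le2\nu r^2$ that minimizes, to within $\mu\delta^q$,
\[
F\big(G(z_t)+Jx+\Phi p\big)+2\mu\big(\|p\|_1/(8\Lambda)\big)^q
\]
\State $w_{t+1}\gets G(z_t)+Jx+\Phi p$
\State $z_{t+1}\gets P_\Dom(E(w_{t+1}))$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 2 is a convex program over an explicit bounded set. For the losses of Section~\ref{sec:stat}, the ellipsoid method solves it in time polynomial in the input size and $\log(1/\delta)$. It is also an instance of the template of \cite{lec} with an \emph{affine} generator, so convex splitting methods apply. Multiplying by $[J,\Phi]$ or its transpose costs one pass through the network.

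\section{Optimization Guarantees}

We make two assumptions on the generator and one on the loss.

\begin{assumption}[smooth activations]\label{as:smooth}
Each $\sigma_j'$ is $\nu_j$-Lipschitz, and $\nu>0$ satisfies
\[
\sum_{j=1}^N\nu_jc_j\big(u_j(z)-u_j(z')\big)^2\le\nu\|z-z'\|^2,\qquad\forall z,z'\in\Dom.
\]
\end{assumption}

Such a $\nu$ exists whenever the activations have Lipschitz derivatives. The next statement, proved in Appendix~\ref{app:secant}, is the basis of the algorithm.

\begin{proposition}[structure of secants]\label{pr:secant}
Under Assumption~\ref{as:smooth}, for all $z,z'\in\Dom$ there is $p\in\R^N$ such that
\[
G(z)-G(z')=J(z-z')+\Phi p,\qquad
\|p\|_1\le\frac\nu2\big(\|z-z_0\|+\|z'-z_0\|\big)\|z-z'\|.
\]
\end{proposition}

For $z'=z_0$, this bounds the norm of the Taylor remainder, as in the smoothness assumption of \cite{lec}. It also restricts the direction of the remainder: at every scale, it lies in a multiple of one polytope with at most $2N$ vertices.

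\begin{assumption}[stable encoder]\label{as:enc}
There are $\iota>0$ and a map $E:\R^d\to\R^s$ such that
\[
\iota\|E(w)-z\|\le\|w-G(z)\|+\delta,\qquad\forall w\in\R^d,\ z\in\Dom.
\]
\end{assumption}

Any $(1/\iota)$-Lipschitz left inverse of $G$ qualifies. We set
\[
\Lambda=\nu r/\iota.
\]
Appendix~\ref{app:ex} verifies the assumptions for standard architectures.

\begin{proposition}[examples]\label{pr:ex}
In (a) and (b), let $|\sigma'|\le1$ and let $\sigma'$ be $\nu_\sigma$-Lipschitz.
\begin{enumerate}
\item[(a)] Let $G$ consist of $k$ layers $h\mapsto\sigma(W_ih+b_i)$ with $\|W_i\|\le\kappa$, where $\kappa\ge1$. Then one may take $\nu=k\nu_\sigma\kappa^{2k}$. If also $\sigma'\ge\alpha>0$ and $\|W_ih\|\ge\|h\|/\kappa$ for all $h$, then layerwise inversion is an encoder with $\iota=(\alpha/\kappa)^k$.
\item[(b)] Let $G$ be a linear isometry followed by any number of blocks $h\mapsto h+V_i\sigma(W_ih+b_i)$ with $\|W_i\|\le1$ and $\|V_i\|\le1/2$. Put $l=\sum_i\|V_i\|$. Then one may take $\nu=\nu_\sigma le^{2l}$, and fixed-point iteration is an encoder with $\iota=e^{-2l}$.
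\item[(c)] Let $G$ satisfy Assumption~\ref{as:smooth} on the ball $\Dom$ of radius $r$ around $z_0$, and let $\iota_G\|z-z'\|\le\|G(z)-G(z')\|\le K\iota_G\|z-z'\|$ there. Then there is an encoder with $\iota=\iota_G/(2K+3)$. Its running time is $(2N+1)^{n}$ times a polynomial in the input size and $\log(1/\delta)$, where $n=\lceil(4K\nu r/\iota_G)^2\rceil$.
\end{enumerate}
\end{proposition}

\textbf{Architecture:} Part (a) is a quantitative form of the class in \cite[Proposition 1]{lec}. Part (b) allows unbounded depth and saturating activations such as ELU. By part (c), near-isometry alone yields a polynomial-time encoder when $K$ and $\nu r/\iota_G$ are bounded.

\textbf{Size of $\Lambda$:} A truncated Gaussian latent vector corresponds to $r\asymp\sqrt s$. Then $\Lambda^2=O(s)$ in (a) and (b), whatever the widths are. The hidden constant in (a) can be exponential in the depth. Informally, $\Lambda^2$ counts the neurons that one latent vector can move out of their linear regime.

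\begin{assumption}[restricted growth]\label{as:growth}
There are $z^\n\in\Dom$, $q\in\{1,2\}$, $\mu>0$ and $\varrho\ge0$ such that, for $w^\n=G(z^\n)$ and all $v=Jx+\Phi p$,
\[
F(w^\n+v)-F(w^\n)\ge\mu\Big(\|v\|^q-\big(\|p\|_1/(8\Lambda)\big)^q-\varrho^q\Big).
\]
\end{assumption}

For $q=2$ this is a form of restricted strong convexity \cite{anw}. For $q=1$ it is the analogous condition for sharp non-smooth losses. The number $\varrho$ is the statistical accuracy, and the algorithm does not need to know it.

\begin{theorem}[guarantees for Algorithm~\ref{alg}]\label{thm:opt}
Under Assumptions~\ref{as:smooth}--\ref{as:growth}, for every $t\ge1$,
\[
\err_t:=\max\big\{\|w_t-w^\n\|,\ \iota\|z_t-z^\n\|\big\}\le2^{-t}\iota r+2\varrho+4\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}.

\textbf{Error:} When $\varrho=0$, accuracy $\eps$ takes $O(\log(\iota r/\eps))$ iterations with $\delta=\eps/8$. When $\varrho>0$, the theorem reaches the statistical accuracy. It does not claim to find the exact minimizer of \eqref{eq:template}.

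\textbf{Strongly convex objectives:} Suppose that $F$ is $\mu_L$-strongly convex, as in \cite{lec}, and let $g\in\partial F(w^\n)$. Then Assumption~\ref{as:growth} holds with $q=2$, $\mu=\mu_L/4$ and $\varrho=2\|g\|/\mu_L$. We turn next to losses that are flat in most directions.

\section{Statistical Guarantees}\label{sec:stat}

We observe $A\in\R^{m\times d}$ and
\begin{equation}\label{eq:model}
y=AG(z^\n)+\xi+e.
\end{equation}
The rows of $A$ are independent and centered. They have a common unknown covariance $\Sigma\succeq I$ and sub-Gaussian norm at most $B$. The noise $\xi$ is independent of $A$, with $\|\xi\|\le\eta\sqrt m$. The vector $e$ is arbitrary, and can account for a signal outside the range of $G$. Below, $C$ denotes constants that depend only on $B$.

\begin{theorem}[sample complexity]\label{thm:stat}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:enc} hold, that $\beta\in(0,1)$, and that
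\[
m\ge CD,\qquad D:=s+\Lambda^2\log(2N)+\log(4/\beta).
\]
With probability at least $1-\beta$, the following hold for all $z^\n\in\Dom$, all $e$ and all $t\ge1$.
\begin{enumerate}
\item[(a)] With $F(w)=\|Aw-y\|^2/(2m)$, $q=2$ and $\mu=1/20$,
\[
\err_t\le2^{-t}\iota r+C\eta\sqrt{D/m}+C\|e\|/\sqrt m+4\delta.
\]
\item[(b)] Let $A$ be standard Gaussian, let $\xi=0$, and let an adversary replace up to $m/25$ entries of $y$. With $F(w)=\|Aw-y\|_1/m$, $q=1$ and $\mu=1/4$,
\[
\err_t\le2^{-t}\iota r+16\|e\|_1/m+4\delta.
\]
\end{enumerate}
\end{theorem}

Restarting on a smaller domain decreases $\Lambda$. This removes the curvature from the final error and gives the rate of least squares on a known $s$-dimensional subspace.

\begin{corollary}[parametric rate]\label{cor:restart}
In the setting of Theorem~\ref{thm:stat}(a), let $e=0$, $T=\lceil\log_2(2+\Lambda\sqrt{\log 2N})\rceil$ and
\[
m\ge CT\big(D+\eta^2\nu^2\iota^{-4}\log 2N\big).
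\]
Split the samples into $T$ batches of size $\lfloor m/(2T)\rfloor$ and a final batch containing the rest. Suppose that $\eta>0$ bounds the root mean square of $\xi$ on each batch. Then $T+1$ runs of Algorithm~\ref{alg}, with $\delta\le\eta/\sqrt m$, achieve error at most $C\eta\sqrt{(s+\log(4/\beta))/m}$ with probability at least $1-(T+1)\beta$.
\end{corollary}

\textbf{Without an encoder:} The iterate $w_1$ does not use $E$. For noiseless data and $m\ge C(s+\log(4/\beta))$, a suitable penalty gives
\begin{equation}\label{eq:noenc}
\|w_1-w^\n\|\le C\nu r^2\sqrt{\log(2N)/m}+\delta.
\end{equation}
Consider any depth-$k$ feedforward network with $\|W_i\|\le1$, $|\sigma'|\le1$, $\nu_\sigma=O(1)$ and $r=\sqrt s$. One convex program then reaches error $\eps r$ from $O(k^2s\log(2N)/\eps^2)$ measurements, even if the network is not injective.

Appendix~\ref{app:stat} proves the statements of this section.

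\section{Computational Limits}

We now show that the dependence on curvature is necessary for efficient algorithms. Call $\sigma$ \emph{admissible} if all its difference quotients lie in $[\alpha,1]$ for some $\alpha>0$. A \emph{kink} is a point where the two one-sided derivatives exist and differ. Let $\cG(\sigma,\kappa,k)$ be the class of $k$-layer feedforward generators with activation $\sigma$ and $\|h\|/\kappa\le\|W_ih\|\le\kappa\|h\|$ for all $h$. Every member has an explicit Lipschitz left inverse.

A \emph{noisy $\ell$-XOR sample} for a secret $x^\n\in\{\pm1\}^s$ is a uniformly random $\ell$-subset $I$ of the coordinates, together with the label $\prod_{i\in I}x^\n_i$, flipped with probability $1/4$.

\begin{assumption}[hardness of noisy XOR]\label{as:xor}
For every $a$, the following holds for all sufficiently large $\ell$. No family of polynomial-size circuits distinguishes $s^a$ independent noisy $\ell$-XOR samples with a uniform secret from samples with uniform labels, with advantage at least $1/2$ for all large $s$.
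\end{assumption}

The usual conjecture is stronger, and asserts hardness up to nearly $s^{\ell/2}$ samples; see \cite{alekh,kmow,bbtv}. Our lower bounds apply to randomized polynomial-size circuits that receive their real inputs to polynomially many bits, with arbitrary rounding. We call such algorithms \emph{efficient}.

\begin{theorem}[hardness for two invertible layers]\label{thm:hard}
Suppose that Assumption~\ref{as:xor} holds. Let $\sigma$ be admissible and not affine, and let $\eps\in(0,1/2)$. There is a constant $\kappa$ and, for each large $s$, a random pair $(G,z^\n)$ with these properties:
\begin{itemize}
\item $G\in\cG(\sigma,\kappa,2)$, the output dimension $d$ is polynomial in $s$, $s\le d^\eps$, and $N\le2d$;
\item $\|z^\n\|\le\sqrt d$, and $\|z^\n\|\le1$ if $\sigma$ has a kink;
\item $\|G(z^\n)-o\|=\rho$ for a known vector $o$ and a known number $\rho>0$.
\end{itemize}
No efficient algorithm, given the weights of $G$ and any one of the following kinds of data, finds $\widehat w$ with $\|\widehat w-G(z^\n)\|\le\rho/2$ with probability at least $2/3$ for all large $s$:
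\begin{enumerate}
\item[(a)] one draw from $\cN(G(z^\n),\tau^2I)$, for a certain $\tau^2\le\rho^2/d^{1-\eps}$;
\item[(b)] model \eqref{eq:model} with Gaussian rows, an unknown covariance $I\preceq\Sigma\preceq2I$, and certain $d^{1-\eps}\le m\le d$ and $\eta\le2\rho$;
\item[(c)] model \eqref{eq:model} with standard Gaussian rows, $m=d^2$, and a certain $\eta$ with $\eta^2/m\le\rho^2/d^{1-\eps}$.
\end{enumerate}
In (b) and (c), $e=0$ and $\xi\sim\cN(0,\eta^2I)$. In (b), $\Sigma$ depends on the signal.
\end{theorem}

The obstruction is computational. The signal takes at most $2^s$ values, so in (a) exhaustive least squares has error $O(\tau\sqrt s)=o(\rho)$.

Say that an algorithm has \emph{sample complexity} $D'$ on a class if, whenever $m\ge D'$, its error is at most $\eta\sqrt{D'/m}$ with probability at least $2/3$. Here $A$ is standard Gaussian, $\xi\sim\cN(0,\eta^2I)$ with $\eta>0$, and $e=0$.

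\begin{corollary}[dichotomy and optimal exponent]\label{cor:dich}
Let $\sigma$ be admissible and efficiently computable, with $\sigma'$ Lipschitz on each of finitely many intervals that partition $\R$. Parts (b) and (c) are conditional on Assumption~\ref{as:xor}.
\begin{enumerate}
\item[(a)] If $\sigma$ is $C^1$, then for all fixed $\kappa,k$, a polynomial-time algorithm has sample complexity $O(s\log 2N)$ on $\cG(\sigma,\kappa,k)$ with latent radius $\sqrt s$.
\item[(b)] If $\sigma$ is not $C^1$, then for every $a>0$ there is $\kappa$ such that no efficient algorithm has sample complexity $O((s\log 2N)^a)$ on $\cG(\sigma,\kappa,2)$ with latent radius $\sqrt s$.
\item[(c)] If $\sigma$ is $C^1$ and not affine, then for all $a>0$ and $\gamma\in(0,2)$ there is $\kappa$ such that no efficient algorithm has sample complexity $O((s\log 2N)^a(1+\Lambda)^{2-\gamma})$ on $\cG(\sigma,\kappa,2)$ for all latent radii.
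\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:hard}.

\textbf{Compressive sensing:} In Theorem~\ref{thm:hard}(c), the samples are numerous and very noisy. Appendix~\ref{app:hard} also converts this case into ordinary compressive sensing, with a standard Gaussian matrix, $d^{1-\eps}\le m\le d$ and $\eta\le\rho$. No efficient algorithm then reaches error $\rho/6$ with probability $3/4$. The latent radius is still at most $\sqrt d$, and the latent dimension is at most $d^{1/2+\eps}$.

\textbf{Scope:} The constant $\kappa$ depends on $\sigma$ and $\eps$. All our lower bounds use noise, and we make no hardness claim for noiseless measurements.

\section{Related Work}

Measurement bounds for generative priors begin with \cite{bora}; see \cite{spy} for a recent exact-recovery bound with a sigmoid output layer. These bounds do not provide an efficient decoder. The landscape and convergence results of \cite{hand,huang,drz,cocola} concern ReLU networks whose layers satisfy a distribution condition modeled on Gaussian weights. They allow all neurons to be nonlinear at once, so they are not special cases of our theorem.

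For non-random weights, the closest results are those of \cite{lec,njh}. The running time of the Langevin method in \cite{njh} depends on a Cheeger constant, for which the general bound given there is exponentially small in $s$. Both analyses use only geometric properties of $G$. We also use the fact that activations act on one coordinate at a time.

Sparse corrections to a generator were introduced at the output by Dhar et al.\ \cite{dhar}, and at hidden layers by Daras et al.\ \cite{ilo}. The latter method is the closest to Algorithm~\ref{alg}. It alternates between a search in an $\ell_1$ ball and a return to the range, and its analysis uses Maurey's lemma. There the ball enlarges the signal model, the search is non-convex, and the guarantee concerns a global optimum. Here the ball contains the entire nonlinearity, which makes the search convex. A dual, infinitesimal form of Proposition~\ref{pr:secant} appears in the Hessian bounds of Liu, Zhu and Belkin \cite{lzb}. Our analysis of a single convex step follows standard Lasso arguments.

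Layerwise inversion is used in \cite{lei,trumpets}, and the inversion of residual blocks comes from \cite{ires}. The hardness results of \cite{lei,keles} concern inversion itself, which is easy for the generators in Theorem~\ref{thm:hard}. For those generators, $G\circ E$ is even a constant-factor approximate projection. Hegde, Indyk and Schmidt \cite{his} showed that such projections do not suffice for iterative hard thresholding. Theorem~\ref{thm:hard} gives a conditional obstruction for all efficient algorithms.

Barak and Moitra \cite{bm} connected random XOR to hardness of estimation. Converting biased bits into Gaussians and cloning Gaussians are standard devices \cite{bbh}. The new ingredient in our reduction is an injective parity code whose noisy version can still be simulated from XOR samples, together with its realization by two invertible layers.

\appendix

\section{Proof of Proposition~\ref{pr:secant}}\label{app:secant}

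Write $\Delta$ for the value at $z$ minus the value at $z'$. Put $d_j=\sigma_j'(u_j(z_0))$, and define $\epsilon_j$ by
\[
\Delta h_j=d_j\,\Delta u_j+\epsilon_j.
\]
The quantities $\Delta u_j$ and $\Delta G$ are obtained by applying the linear parts of the defining affine maps to $(\Delta z,\Delta h)$. These are exactly the equations for differentiating the network at $z_0$ in direction $\Delta z$, with a perturbation $\epsilon_j$ injected at neuron $j$. The system is triangular, so its solution is unique and
\[
\Delta G=J\Delta z+\sum_j\epsilon_j\phi_j(z_0)=J\Delta z+\Phi p,\qquad p_j:=c_j\epsilon_j.
\]
Moreover,
\[
\epsilon_j=\Delta u_j\int_0^1\Big[\sigma_j'\big(\theta u_j(z)+(1-\theta)u_j(z')\big)-d_j\Big]\,d\theta,
\]
and therefore
\[
|p_j|\le\tfrac12\nu_jc_j\,|\Delta u_j|\,\big(|u_j(z)-u_j(z_0)|+|u_j(z')-u_j(z_0)|\big).
\]
Sum over $j$, apply the Cauchy--Schwarz inequality with weights $\nu_jc_j$, and use Assumption~\ref{as:smooth} on each factor. \qed

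\section{Proof of Proposition~\ref{pr:ex}}\label{app:ex}

\textbf{(a)} The vector of pre-activations in layer $i$ is $\kappa^i$-Lipschitz in $z$. For its neurons we may take $c_j=\kappa^{k-i}$. This layer contributes at most $\nu_\sigma\kappa^{k+i}$ to $\nu$. Under the additional hypotheses, the layer has the left inverse $h\mapsto W_i^+(\sigma^{-1}(h)-b_i)$, which is defined everywhere and is $(\kappa/\alpha)$-Lipschitz. Compose these inverses.

\textbf{(b)} Put $l_i=\|V_i\|$ and discard blocks with $l_i=0$. Block $i$ is $e^{l_i}$-Lipschitz. Its pre-activations are $\exp(\sum_{i'<i}l_{i'})$-Lipschitz in $z$, and we may take $c_j=l_i\exp(\sum_{i'>i}l_{i'})$. It therefore contributes at most $\nu_\sigma l_ie^{2l}$ to $\nu$.

By the contraction principle, the block is a bijection whose inverse has Lipschitz constant at most $(1-l_i)^{-1}\le e^{2l_i}$. Fixed-point iteration computes this inverse at a geometric rate. Invert the blocks in turn and apply the transpose of the initial isometry.

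\textbf{(c)} Put $\Lambda_G=\nu r/\iota_G$. Near-isometry implies that $J$ is injective and $\|J^+\|\le1/\iota_G$. Given $w$, let $\bar z$ minimize $\|w-G(z)\|$ over $\Dom$, with value $\bar\rho$. Starting from $z_0$, we construct points $z_i\in\Dom$ with residuals $\rho_i=\|w-G(z_i)\|$.

Since $\|\bar z-z_i\|\le2\rho_i/\iota_G$, Proposition~\ref{pr:secant} gives
\[
G(\bar z)-G(z_i)=J(\bar z-z_i)+\Phi p,\qquad\|p\|_1\le2\Lambda_G\rho_i.
\]
Thus $\Phi p$ is the mean of a random vector in $\{0\}\cup\{\pm2\Lambda_G\rho_i\Phi_j\}_{j\le N}$, where $\Phi_j$ is the $j$-th column. We now use Maurey's argument. The average of $n$ independent copies has mean squared error at most $(2\Lambda_G\rho_i)^2/n$. Hence some average $g$ of $n$ elements of this set satisfies $\|g-\Phi p\|\le\rho_i/(2K)$.

Try all such averages $g$, form the candidates $P_\Dom\big(z_i+J^+(w-G(z_i)-g)\big)$, and let $z_{i+1}$ be a candidate with the smallest residual. The good average gives a candidate within $(\bar\rho+\rho_i/(2K))/\iota_G$ of $\bar z$. It follows that $\rho_{i+1}\le(1+K)\bar\rho+\rho_i/2$. Since $\rho_0\le\bar\rho+K\iota_Gr$, we get $\rho_i\le2(1+K)\bar\rho+2^{-i}K\iota_Gr$. Finally, for every $z\in\Dom$,
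\[
\iota_G\|z_i-z\|\le\rho_i+\|w-G(z)\|\le(2K+3)\|w-G(z)\|+2^{-i}K\iota_Gr.
\]
Set $E(w)=z_i$ once $2^{-i}\iota_Gr\le\delta$. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Fix $t$ and put $x^\circ=z^\n-z_t$. Proposition~\ref{pr:secant} gives $p^\circ$ with
\[
w^\n=G(z_t)+Jx^\circ+\Phi p^\circ,\qquad\|p^\circ\|_1\le\nu r\|x^\circ\|=\Lambda\iota\|z_t-z^\n\|.
\]
As $\|x^\circ\|\le2r$, this pair is feasible in line 2. Let $(x,p)$ be the computed pair, and write $\pen(p)=2\mu(\|p\|_1/(8\Lambda))^q$. Near-optimality gives
\[
F(w_{t+1})-F(w^\n)\le\pen(p^\circ)-\pen(p)+\mu\delta^q.
\]
Apply Assumption~\ref{as:growth} to $v=w_{t+1}-w^\n=J(x-x^\circ)+\Phi(p-p^\circ)$. Since $\|p-p^\circ\|_1^q\le2\|p\|_1^q+2\|p^\circ\|_1^q$,
\[
F(w_{t+1})-F(w^\n)\ge\mu\|v\|^q-\pen(p)-\pen(p^\circ)-\mu\varrho^q.
\]
Together these give $\|v\|^q\le4(\|p^\circ\|_1/(8\Lambda))^q+\varrho^q+\delta^q$. For both values of $q$, we conclude that
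\begin{equation}\label{eq:step}
\|w_{t+1}-w^\n\|\le\frac{\|p^\circ\|_1}{2\Lambda}+\varrho+\delta.
\end{equation}
Projection onto $\Dom$ does not increase the distance to $z^\n$. By Assumption~\ref{as:enc}, therefore,
\[
\err_{t+1}\le\|w_{t+1}-w^\n\|+\delta\le\tfrac12\,\iota\|z_t-z^\n\|+\varrho+2\delta.
\]
The theorem follows by induction from $\|z_0-z^\n\|\le r$. \qed

\section{Proofs of Theorem~\ref{thm:stat} and Corollary~\ref{cor:restart}}\label{app:stat}

We use three known deviation bounds.

\begin{lemma}\label{lem:dev}
Let $\mathcal T$ be a symmetric subset of the unit ball that contains $0$. Put $W=\E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt{\log(4/\beta)}$, where $g$ is standard Gaussian. Each of the following holds for all $v\in\mathcal T$ with probability at least $1-\beta/4$:
\[
\big|\|Av\|-\sqrt m\,\|\Sigma^{1/2}v\|\big|\le CW,\qquad
|\langle\xi,Av\rangle|\le C\|\xi\|W,
\]
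and, if $A$ is standard Gaussian,
\[
\big|\|Av\|_1-m\sqrt{2/\pi}\,\|v\|\big|\le4\sqrt m\,W.
\]
\end{lemma}

The first bound is \cite[Theorem 1.4 and Remark 1.2]{lmpv}. The second is \cite[Theorem 4.1]{lmpv}, applied conditionally on $\xi$, because $A^\top\xi$ has sub-Gaussian norm at most $C\|\xi\|$. The third is \cite[Lemma 2.1]{pv}.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let
\[
\mathcal T=\big\{v=Jx+\Phi p:\ \|v\|+\|p\|_1/(8\Lambda)\le1\big\}.
\]
If $\Pi$ is the orthogonal projection onto the range of $J$, then $v=\Pi v+(I-\Pi)\Phi p$. The columns of $(I-\Pi)\Phi$ have norm at most one, so
\[
\E\sup_{v\in\mathcal T}\langle g,v\rangle\le\sqrt s+8\Lambda\sqrt{2\log 2N}.
\]
Thus $W\le C\sqrt D$. We work on the event of Lemma~\ref{lem:dev}, which does not involve $z^\n$ or $e$.

For any $v=Jx+\Phi p$, put $a=\|v\|$ and $b=\|p\|_1/(8\Lambda)$, so that $v\in(a+b)\mathcal T$. If $m\ge CD$ with $C$ large enough, then
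\begin{equation}\label{eq:dev}
\Big|\frac{\|Av\|}{\sqrt m}-\|\Sigma^{1/2}v\|\Big|\le\frac{a+b}{10},\qquad
\frac{|\langle\xi,Av\rangle|}{m}\le\epsilon_0(a+b),\qquad\epsilon_0:=C\eta\sqrt{\frac Dm}.
\end{equation}

\textbf{(a)} By \eqref{eq:dev} and $\Sigma\succeq I$, we have $0.9a\le\|Av\|/\sqrt m+0.1b$. Squaring gives $\|Av\|^2/(4m)\ge a^2/10-b^2/400$. We also have $\langle e,Av\rangle\le\|Av\|^2/4+\|e\|^2$ and $\epsilon_0(a+b)\le(a^2+b^2)/25+13\epsilon_0^2$. Hence
\[
F(w^\n+v)-F(w^\n)=\frac{\|Av\|^2}{2m}-\frac{\langle\xi+e,Av\rangle}{m}
\ge\frac{a^2-b^2}{20}-13\epsilon_0^2-\frac{\|e\|^2}{m}.
\]
This is Assumption~\ref{as:growth} with $\varrho^2=260\epsilon_0^2+20\|e\|^2/m$, and Theorem~\ref{thm:opt} applies.

\textbf{(b)} Let $S$ be the set of replaced entries. The triangle inequality gives
\[
F(w^\n+v)-F(w^\n)\ge\big(\|Av\|_1-2\|(Av)_S\|_1-2\|e\|_1\big)/m.
\]
By Lemma~\ref{lem:dev}, $\|Av\|_1/m\ge0.79a-0.1(a+b)$. By the Cauchy--Schwarz inequality and \eqref{eq:dev}, $\|(Av)_S\|_1/m\le(1.1a+0.1b)/5$. The right-hand side above is therefore at least $0.25a-0.14b-2\|e\|_1/m$. So Assumption~\ref{as:growth} holds with $\varrho=8\|e\|_1/m$.
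\end{proof}

\begin{proof}[Proof of \eqref{eq:noenc}]
The derivation of \eqref{eq:step} and the verification of Assumption~\ref{as:growth} use no encoder. They are valid for any value $\Lambda>0$ of the penalty parameter with $m\ge CD$. Choose $\Lambda^2$ to be a small constant times $m/\log 2N$. For noiseless data $\varrho=0$, and at $t=0$ Proposition~\ref{pr:secant} gives $\|p^\circ\|_1\le\nu r^2/2$. Substitute into \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
Put $s_\beta=s+\log(4/\beta)$ and
\[
\Lambda_j=2^{-j}\Lambda+\sqrt{s_\beta/\log 2N},\qquad r_j=\iota\Lambda_j/\nu,\qquad 0\le j\le T.
\]
Run $j$ uses a fresh batch and linearizes at the previous latent output $z^{(j)}$, where $z^{(0)}=z_0$. Its domain is the part of $\Dom$ within distance $r_j$ of $z^{(j)}$. It iterates until the geometric term in Theorem~\ref{thm:stat} is at most $\eta/\sqrt m$.

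Assumptions~\ref{as:smooth} and~\ref{as:enc} hold on this domain with the same constants. The corresponding value of $D$ is
\[
D_j=s_\beta+\Lambda_j^2\log 2N\le2\Lambda_j^2\log 2N\le4D,
\]
so each batch is large enough. Suppose that $j<T$ and $\|z^{(j)}-z^\n\|\le r_j$, which is true for $j=0$. Conditionally on the earlier batches, with probability at least $1-\beta$,
\[
\|z^{(j+1)}-z^\n\|\le\frac{C\eta\Lambda_j}{\iota}\sqrt{\frac{T\log 2N}{m}}\le\frac{r_j}{2}\le r_{j+1}.
\]
The middle inequality uses the hypothesis on $m$. By induction, $z^\n$ belongs to the domain of the last run. That run has at least $m/2$ samples and $D_T\le5s_\beta$. Theorem~\ref{thm:stat} and a union bound complete the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:dich}}\label{app:hard}

The generator will apply an injective parity code to many small blocks of latent bits. The whole codeword determines the block, but any few of its symbols are functions of disjoint $\ell$-wise parities. Under strong noise, an observer effectively sees only a few symbols of each block.

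Fix $k=\lceil4/\eps\rceil$ and $a=\lceil1/\eps\rceil$. Choose an odd prime $\ell>k$ for which Assumption~\ref{as:xor} holds with $s^{a+1}$ samples. All limits are as $s\to\infty$, and constants may depend on $\sigma,\eps,\ell$.

Let $\cP=\mathbb F_\ell^{k+1}$, and let $\cH$ be the set of its affine hyperplanes. For $u\in\{\pm1\}^{\cP}$, define
\[
\chi(u)=(\chi_H(u))_{H\in\cH},\qquad\chi_H(u)=\prod_{i\in H}u_i.
\]

\begin{lemma}\label{lem:inj}
The map $\chi$ is injective.
\end{lemma}
\begin{proof}
The map is a group homomorphism. It suffices to show that a function $f:\cP\to\mathbb F_2$ with zero sum on every hyperplane vanishes. Summing over a parallel class shows that the total sum of $f$ is zero. Each point lies on $n_1=(\ell^{k+1}-1)/(\ell-1)$ hyperplanes, and each pair of distinct points lies on $n_2=(\ell^k-1)/(\ell-1)$. Summing over the hyperplanes through $i$ thus gives $(n_1-n_2)f(i)=0$. The number $n_1-n_2=\ell^k$ is odd.
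\end{proof}

\begin{lemma}\label{lem:gadget}
Let $\sigma$ be admissible and not affine, and let $M=2^{|\cP|}$. There are matrices $U\in\R^{M\times|\cP|}$ and $V\in\R^{(M+|\cH|)\times M}$ of full column rank, vectors $b,b'$, and a matrix $Q$ with $Q^\top Q=\omega^2I$ and $\omega>0$, such that
\[
\sigma\big(V\sigma(Uu+b)\big)=Q\chi(u)+b',\qquad\forall u\in\{\pm1\}^{\cP}.
\]
\end{lemma}
\begin{proof}
If $\varphi$ is continuous and not a polynomial, then the span of the functions $x\mapsto\varphi(\langle w,x\rangle+c)$ is dense in the continuous functions on any compact set \cite{leshno}. On $M$ distinct points, some $M$ of these functions therefore form a basis. This applies to $\sigma$ and to $\sigma^{-1}$, since both are Lipschitz and not affine.

Choose $U,b$ so that the $M\times M$ matrix $Z_1$ with columns $\sigma(Uu+b)$ is invertible. Invertibility is an open condition, so a small perturbation makes $U$ have full column rank.

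By Lemma~\ref{lem:inj}, the $M$ points $\chi(u)$ are distinct. Choose $Q_0,b_0'$ so that the $M\times M$ matrix with columns $\sigma^{-1}(Q_0\chi(u)+b_0')$ is invertible. Take $\omega>\|Q_0\|$. Append the rows of $(\omega^2I-Q_0^\top Q_0)^{1/2}$ to $Q_0$ to obtain $Q$, and append zeros to $b_0'$ to obtain $b'$. The matrix $Z_2$ with columns $\sigma^{-1}(Q\chi(u)+b')$ has full column rank. Set $V=Z_2Z_1^{-1}$.
\end{proof}

\paragraph{Step 1: the generator.}
Put $L=s^a$, $d=L(M+|\cH|)$ and $n=L|\cH|$. Then $s\le d^\eps$ and $n=\Theta(d)$. Write
\[
\sigma^{(h)}(t)=\big(\sigma(t_0+ht)-\sigma(t_0)\big)/h.
\]
If $\sigma$ has no kink, take $t_0=0$ and $h=1$, and apply Lemma~\ref{lem:gadget} to $\sigma^{(1)}$.

If $\sigma$ has a kink at $t_0$, take $h=L^{-1/2}$. As $h\to0$, the functions $\sigma^{(h)}$ converge pointwise to an admissible, non-affine, piecewise linear function $\sigma^{(0)}$. Their inverses converge too, because all slopes are at least $\alpha$. Choose $U,b,Q,b'$ for $\sigma^{(0)}$, and define $Z_1,Z_2,V$ using $\sigma^{(h)}$. These three matrices converge to the corresponding matrices for $\sigma^{(0)}$. So for large $s$, the identity of Lemma~\ref{lem:gadget} holds exactly for $\sigma^{(h)}$, and the singular values of $V$ stay in a fixed compact subset of $(0,\infty)$.

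Draw $L$ independent uniform injections of $\cP$ into $\{1,\dots,s\}$, called \emph{blocks}. Let $R$ be the matrix that lists the coordinates of its argument block by block. Define
\[
W_1=\sqrt{s/L}\,(I_L\otimes U)R,\qquad W_2=I_L\otimes V,
\]
\[
G(z)=\sigma\Big(t_0+W_2\big[\sigma(t_0+W_1z+h\,\mathbf 1_L\otimes b)-\sigma(t_0)\big]\Big),
\]
where scalars are added entrywise. The matrix $R^\top R$ is diagonal, and its entries are binomial with mean $L|\cP|/s\ge s$. By the Chernoff bound, with probability $1-o(1)$ they are all within a factor two of this mean. On that event $G\in\cG(\sigma,\kappa,2)$ for a constant $\kappa$. The distribution in the theorem is conditioned on this event. This changes probabilities by $o(1)$, so we ignore the conditioning below.

Let $x^\n\in\{\pm1\}^s$ be uniform and put $z^\n=h\sqrt{L/s}\,x^\n$. Then $\|z^\n\|=h\sqrt L$, which satisfies the required bounds. Let $\chi^\n\in\{\pm1\}^n$ list the codewords of the blocks of $x^\n$. By construction,
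\[
G(z^\n)=o+h\omega\,\Omega\chi^\n,\qquad
\Omega=I_L\otimes(Q/\omega),\qquad o=\sigma(t_0)+h\,\mathbf 1_L\otimes b'.
\]
The matrix $\Omega$ is an isometry, so $\rho=h\omega\sqrt n$.

\paragraph{Step 2: noisy codewords from XOR samples.}
Put $\gamma_0=2^{-k-\ell^k}$ and $\gamma_1=\gamma_0L^{-\eps/4}$. We generate each block, together with signs $(\zeta_H)_{H\in\cH}$, as follows.

Select each hyperplane independently with probability $L^{-\eps/4}$, and call the selected set $T$. Abort if $|T|>k$. The probability that any block aborts is at most $L(|\cH|L^{-\eps/4})^{k+1}=o(1)$.

Any $k$ linear forms on $\mathbb F_\ell^{k+1}$ have a common nonzero kernel vector. Hence $\cP$ splits into $\ell^k$ parallel lines such that each $H\in T$ is a union of them. Draw $\ell^k$ XOR samples, and repeat until their supports are disjoint. Place one support on each line, in random order. This defines a uniform injection, independent of $T$. The expected number of samples used for all blocks is $O(s^a)$, so $s^{a+1}$ samples suffice with probability $1-o(1)$.

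Let $\psi_\lambda$ be the label on line $\lambda$. For $S\subseteq T$, let $\mathcal L(S)$ be the set of lines contained in an odd number of members of $S$, and put $X_S=\prod_{\lambda\in\mathcal L(S)}(2\psi_\lambda)$. Draw $(\zeta_H)_{H\in T}$ with probabilities
\begin{equation}\label{eq:kernel}
2^{-|T|}\sum_{S\subseteq T}\gamma_0^{|S|}X_S\prod_{H\in S}\zeta_H.
\end{equation}
These numbers sum to one. They are nonnegative because $X_\emptyset=1$, $|X_S|\le2^{\ell^k}$, and there are fewer than $2^k$ nonempty sets $S$. Draw the remaining signs uniformly.

Suppose first that the labels come from the secret $x^\n$, and let $u$ be its restriction to the block. Averaging over the label noise gives $\E X_S=\prod_{H\in S}\chi_H(u)$. So \eqref{eq:kernel} averages to
\[
\prod_{H\in T}\frac{1+\gamma_0\chi_H(u)\zeta_H}{2}.
\]
Now average over $T$. Up to total variation $o(1)$, given $x^\n$ and the blocks, the $n$ signs are independent with mean vector $\gamma_1\chi^\n$.

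Suppose next that the labels are uniform. If $H\in S\subseteq T$, the other members of $S$ cover at most $(k-1)\ell^{k-1}<\ell^k$ points of $H$. Thus $\mathcal L(S)\ne\emptyset$ and $\E X_S=0$. Up to total variation $o(1)$, the $n$ signs are then uniform and independent of the blocks. Equivalently, they are independent with mean vector $\gamma_1\chi'$, where $\chi'\in\{\pm1\}^n$ is uniform and independent of the blocks.

Write $\bar\chi$ for $\chi^\n$ in the first case and for $\chi'$ in the second.

\paragraph{Step 3: Gaussian observations.}
Put $\theta_0=\gamma_1/\log n$. If $Y\sim\cN(\theta_0\bar\chi_j,1)$, then the law of $|Y|$ does not depend on $\bar\chi_j$, and the conditional mean of the sign of $Y$ is $\bar\chi_j\tanh(\theta_0|Y|)$.

For each $j$, draw a magnitude $r_j$ from this law. Multiply $r_j\zeta_j$ by a fresh sign with mean $\min\{1,\tanh(\theta_0r_j)/\gamma_1\}$. The truncation is inactive when $r_j\le\log n$, and this holds for all $j$ with probability $1-o(1)$. The resulting vector is therefore within total variation $o(1)$ of $\cN(\theta_0\bar\chi,I)$.

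Add and subtract one independent standard Gaussian vector, and divide by $\sqrt2$. This gives vectors $Y_1,Y_2\sim\cN(\theta\bar\chi,I)$ that are independent given $\bar\chi$, where $\theta=\theta_0/\sqrt2$. Put $v=h\omega\Omega\bar\chi$ and $\tau=h\omega/\theta$. For a fresh standard Gaussian vector $g$,
\[
\widetilde Y=\tau\big(\Omega Y_1+(I-\Omega\Omega^\top)g\big)\sim\cN(v,\tau^2I_d).
\]
Since $\rho^2/\tau^2=n\theta^2=\Theta(d^{1-\eps/2}/\log^2d)$, for large $s$ we have
\begin{equation}\label{eq:snr}
2d^{1-\eps}\le\rho^2/\tau^2=o(d).
\end{equation}
Thus $o+\widetilde Y$ is the data for case (a).

For the other two cases, fix $m$ and put $\varsigma^2=2m\tau^2$ and $c=\rho^2/\varsigma^2$. Draw $\tilde y\sim\cN(0,\varsigma^2I_m)$ and set $f=\tau\tilde y/\varsigma^2$. As $m\to\infty$, we have $\|f\|\le1$ with probability $1-o(1)$; otherwise abort. With $\Gamma$ a fresh standard Gaussian matrix, set
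\[
A=f\widetilde Y^\top/\tau+(I-ff^\top)^{1/2}\Gamma.
\]
Given $\tilde y$ and $v$, the rows $a_i$ are independent with law $\cN(\tilde y_iv/\varsigma^2,I)$.

For case (b), take $m=\lceil\rho^2/(2\tau^2)\rceil$. By \eqref{eq:snr}, $d^{1-\eps}\le m\le d$ and $c\in[1/2,1]$. The pair $(a_i,\tilde y_i)$ is jointly Gaussian. The covariance of $a_i$ is $\Sigma=I+vv^\top/\varsigma^2$, whose spectrum lies in $[1,2]$, and $\E[\tilde y_ia_i]=v$. Hence
\[
(1+c)\tilde y_i=\langle a_i,v\rangle+\xi_i,
\]
where $\xi_i$ is Gaussian, independent of $a_i$, with variance $\eta^2=(1+c)\varsigma^2\le3\rho^2$. The data are $A$ and $(1+c)\tilde y+Ao$.

For case (c), take $m=d^2$ and $\eta^2=\varsigma^2-\rho^2$. Then $\eta^2/m\le2\tau^2\le\rho^2/d^{1-\eps}$. In the target model, $a_i\sim\cN(0,I)$ and $\tilde y_i=\langle a_i,v\rangle+\xi_i$. There too $\tilde y_i\sim\cN(0,\varsigma^2)$, and the conditional law of $a_i$ is $\cN(\tilde y_iv/\varsigma^2,I-vv^\top/\varsigma^2)$. Its relative entropy with respect to our conditional law is $\frac12(-c-\log(1-c))\le c^2$, since $c\le1/2$ for large $s$. By \eqref{eq:snr},
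\[
mc^2=\frac{\rho^4}{4m\tau^4}=o(1).
\]
By Pinsker's inequality, $(A,\tilde y+Ao)$ has the required law up to total variation $o(1)$.

\paragraph{Step 4: the distinguisher.}
Suppose that an efficient algorithm succeeds in one of the three cases. Run it on $G$ and the simulated data, and let $\widehat w$ be its output. Put $\widehat\chi=\Omega^\top(\widehat w-o)/(h\omega)$, and let $\widehat u$ be the unit vector in this direction, chosen arbitrarily if $\widehat\chi=0$. Accept if
\[
\langle\widehat u,Y_2\rangle\ge\theta\sqrt n/4.
\]
The algorithm has not seen $Y_2$. So $\langle\widehat u,Y_2\rangle$ equals $\theta\langle\widehat u,\bar\chi\rangle$ plus a standard Gaussian variable. Note that $\theta\to0$ and $\theta\sqrt n\to\infty$.

For XOR labels, with probability at least $2/3-o(1)$ we have $\|\widehat\chi-\chi^\n\|\le\sqrt n/2$. This implies $\langle\widehat u,\chi^\n\rangle\ge\sqrt n/2$. We therefore accept with probability at least $2/3-o(1)$.

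For uniform labels, condition on $Y_1$, the blocks, and the further randomness used to compute $\widehat u$. The coordinates of $\chi'$ are then independent with means $\tanh(\theta Y_{1,j})$. Hence
\[
\E\langle\widehat u,\chi'\rangle^2\le1+\theta^2\,\E\|Y_1\|^2=o(n),
\]
and we accept with probability $o(1)$.

For each $s$, the reduction uses a bounded number of real constants that depend on $\sigma$. We hard-wire them to polynomially many bits. All other operations and random draws can be carried out to that precision in polynomial time. The resulting circuits have advantage $2/3-o(1)$, which contradicts Assumption~\ref{as:xor}. This proves Theorem~\ref{thm:hard}. \qed

\paragraph{The compressive variant.}
Start from case (c), and take the direct sum of
\[
P=\lceil\eta^2/\rho^2\rceil=\Theta(d^{1+\eps/2}\log^2d)
\]
independent copies of $(G,z^\n)$. The sum belongs to $\cG(\sigma,\kappa,2)$ and has parameters $d'=Pd$, $s'=Ps$ and $\rho'=\rho\sqrt P\ge\eta$. Its latent vector has norm at most $\sqrt{d'}$. For large $s$, we have $d'^{\,1-\eps}\le m\le d'$ and $s'\le d^{1+2\eps}\le d'^{\,1/2+\eps}$.

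Suppose that an algorithm estimates this signal to error $\rho'/6$ with probability $3/4$. Given one instance of case (c), place it at a uniformly random position. Generate the other copies and their Gaussian columns, and add their contribution to the responses. The position is independent of the resulting instance. When the algorithm succeeds, at most $1/9$ of the copies have error above $\rho/2$. We thus solve case (c) with probability at least $\frac34\cdot\frac89=\frac23$, which is impossible.

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If $\sigma$ is $C^1$, then $\sigma'$ is Lipschitz on $\R$. Proposition~\ref{pr:ex}(a) gives $\Lambda^2=O(s)$ for $r=\sqrt s$. Gaussian noise satisfies $\|\xi\|\le2\eta\sqrt m$ with probability at least $1-e^{-m/2}$. Part (a) now follows from Theorem~\ref{thm:stat}(a).

By Theorem~\ref{thm:hard}(c), no efficient algorithm has sample complexity at most $d^{1-\eps}/4$ on the hard generators for all large $s$. If $\sigma$ is not $C^1$, it has a kink, so the hard latent vectors lie in the ball of radius $\sqrt s$. Taking $\eps<1/(a+2)$ gives $(s\log 2N)^a=o(d^{1-\eps})$, which proves (b).

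In (c), the hard generators have $r=\sqrt d$, so $\Lambda=O(\sqrt d)$ by Proposition~\ref{pr:ex}(a). Taking $\eps<\gamma/(2a+4)$ gives $(s\log 2N)^a(1+\Lambda)^{2-\gamma}=o(d^{1-\eps})$.
\end{proof}

\end{document}
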